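\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[teo]{Definition}
\newtheorem{oss}[teo]{Remark}
\newtheorem{ex}[teo]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\cc}{\mathbf c}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Proof of the Papi--Sbaraglia Lipschitz Estimate\\
for Inequality-Constrained Control Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papi and Sbaraglia studied control sets defined by inequalities on a compact Lipschitz manifold. Assuming a bound on the linearized constraints and a state space connected by short arcs, they proved that these sets are Lipschitz in the state if no admissible control is singular, and continuous if the nonsingular ones are dense. We prove their theorem, with the same constant, from the definition of the derivative and compactness. The estimate for the value function of dynamic programming follows. We also prove their supplementary Lipschitz theorem for the dense case when its hypothesis on the derivative holds on balls of a fixed radius, as their proof requires, and we show that it is false without this uniformity.
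\end{abstract}

\begin{quote}\small
{\bf Key words.} Multifunctions, Hausdorff metric, inequality constraints, Lipschitz regularity, dynamic programming.\\
{\bf AMS subject classifications.} 49J53, 49L20, 49N60, 90C31.
\end{quote}

\bigskip

The subject of this paper is the dependence on the state $x$ of the admissible control set
\begin{equation}\label{U}
U(x)=\{u\in\M:\ \cc(u,x)\le 0\},
\end{equation}
where $\M$ is a compact Lipschitz manifold. The main result of Papi and Sbaraglia \cite[Theorem 4.1]{PS} gives an explicit Lipschitz constant for $U$ in the Hausdorff metric when the constraints are regular and independent at the admissible controls. It gives continuity when this holds only at a dense set of admissible controls. Our aim is an elementary proof of that theorem, stated in full as Theorem \ref{main} below.

The proof in \cite{PS} uses a quantitative Implicit Function Theorem. Most of the work goes into finding a radius, independent of the state and of the control, on which the implicit functions exist. The sequel \cite{PS2}, on nonsmooth constraints, follows the same plan. One could also start from the local stability theorems of Robinson \cite{Rob}, Rockafellar \cite{Roc} or Mordukhovich \cite{Mor}, whose proofs use an iteration or a variational principle. One then has to compute the local modulus, make the neighborhoods uniform in the control, and add up the estimates along an arc.

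None of this is needed. Since the constraints are inequalities, we solve only the {\em linearized} system, with a small margin that absorbs the error. This moves one control to nearby states, in a neighborhood whose size we never estimate. We then take the last point of an arc to which a given control can be moved within the required distance. It exists by compactness, and it must be the endpoint.

Both devices are classical. The margin is the direction of strict decrease of Mangasarian and Fromovitz \cite{MF}, used in the study of marginal functions in \cite{GT}, \cite{GD}. The property it yields is the Lipschitz lower semicontinuity of Klatte and Kummer \cite{KK}. The last-point argument is the usual proof of the mean value inequality. It is a compact, one-dimensional form of the openness criteria of Fabian--Preiss and Ioffe (see \cite[Proposition 1.5 and Theorem 1.6]{CFK}) and of Ursescu \cite{Urs}. Our contribution is to show that these two devices suffice for the whole theorem. No result of the cited papers is used in the proofs.

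Section \ref{model} describes the control problem. Section \ref{haus} contains the compactness argument, and Section \ref{notation} fixes the notation. Section \ref{reg} proves the main theorem, whose entire proof consists of Proposition \ref{global} and Lemma \ref{step}. It also treats the value function and the supplementary Theorem 4.2 of \cite{PS}, in which we take an unspecified neighborhood to be a ball of fixed radius. Section \ref{example} shows that this uniformity cannot be omitted in general, but can be when the singular set has zero length, as in the financial model of \cite{PS}.

\section{The Dynamic Programming Recursion}\label{model}

For $k=0,\dots,N-1$, a state $x_k\in X_k\subset\R^m$ and a control $u_k\in\M_k\subset\R^n$ determine the next state
\[
x_{k+1}=f_k(x_k,u_k,\xi_k)\in X_{k+1},
\]
where the $\xi_k$ are independent random disturbances. The control must lie in
\[
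U_k(x_k)=\{u\in\M_k:\ \cc^k(u,x_k)\le0\}.
\]
Inequalities between vectors are meant componentwise, and norms of vectors are Euclidean. Given a terminal utility $g:X_N\to\R$, the value functions are
\begin{equation}\label{DP}
J_N=g,\qquad J_k(x)=\sup_{u\in U_k(x)}\E\big[J_{k+1}(f_k(x,u,\xi_k))\big].
\end{equation}
As in \cite{PS}, the expectations in (\ref{DP}) are understood to exist and to be finite.

\section{The Hausdorff Metric Along an Arc}\label{haus}

The Hausdorff distance between nonempty compact subsets of $\R^n$ is
\[
d_H(K,K')=\max\Big\{\max_{p\in K}\dist(p,K'),\ \max_{p\in K'}\dist(p,K)\Big\}.
\]
In this section $\M\subset\R^n$ is any compact set, $X\subset\R^m$ is arbitrary, and $\cc:\M\times X\to\R^j$ is continuous. The compact sets (\ref{U}) are assumed nonempty for $x\in X$.

We say that a control $u\in U(x)$ is {\em $\kappa$-movable at $x$} if, for every $\theta>\kappa$,
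\begin{equation}\label{mov}
\dist(u,U(y))\le\theta|y-x|\qquad\text{for all $y\in X$ close enough to $x$.}
\end{equation}
How close $y$ must be may depend on $u$, $x$ and $\theta$.

\begin{prop}\label{global}
\begin{description}
\item[(a)] Suppose that, for some $\kappa\ge0$ and all $x\in X$, every $u\in U(x)$ is $\kappa$-movable at $x$. Then every $1$-Lipschitz arc $\gamma:[0,\ell]\to X$ satisfies
\[
d_H\big(U(\gamma(0)),U(\gamma(\ell))\big)\le\kappa\ell .
\]
\item[(b)] Let $x\in X$. Suppose that every $u$ in a dense subset of $U(x)$ is $\kappa$-movable at $x$ for some finite $\kappa=\kappa(u)$. Then $U$ is $d_H$-continuous at $x$.
\end{description}
\end{prop}

\begin{proof}
(a) Fix $p\in U(\gamma(0))$ and $\theta>\kappa$. The set
\[
S=\big\{(u,t)\in\M\times[0,\ell]:\ \cc(u,\gamma(t))\le0,\ \ |u-p|\le\theta t\big\}
\]
is compact and contains $(p,0)$. Take $(u,t)\in S$ with $t$ maximal. If $t<\ell$, then (\ref{mov}) gives $s\in(t,\ell]$ and $u'\in U(\gamma(s))$ with $|u'-u|\le\theta(s-t)$. Then $(u',s)\in S$, a contradiction. Hence $t=\ell$ and $\dist(p,U(\gamma(\ell)))\le\theta\ell$. Let $\theta\downarrow\kappa$, and apply the same argument to the reversed arc.

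(b) Fix $\eps>0$ and cover $U(x)$ by finitely many balls of radius $\eps$ with movable centers. For $y$ near $x$ each center is within $\eps$ of $U(y)$, so every point of $U(x)$ is within $2\eps$ of $U(y)$. Conversely, if $y_i\to x$ and $u_i\in U(y_i)$, every cluster point of $(u_i)$ lies in $U(x)$. Since $\M$ is compact, $\dist(u_i,U(x))\to0$. Thus for $y$ near $x$ every point of $U(y)$ is within $\eps$ of $U(x)$.
\end{proof}

\section{Notations and Definitions}\label{notation}

The setting is that of \cite[Section 3]{PS}, written in coordinates.

\begin{Def}
A nonempty set $X\subset\R^m$ has the property $(CON)$, with constant $a(X)$, if any two distinct points $x,x'\in X$ are joined in $X$ by a Lipschitz arc of length $\ell\le a(X)|x-x'|$.
\end{Def}

We parametrize such an arc by length, so that it is a $1$-Lipschitz map on $[0,\ell]$. The regular arcs used in \cite{PS} are a special case.

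Let $\M\subset\R^n$ be a compact $d$-dimensional Lipschitz manifold with a fixed finite atlas. Thus $\M$ is covered by finitely many relatively open sets, each the image of an open subset of $\R^d$ under a bi-Lipschitz {\em parametrization} $\phi$, the inverse of a chart. We write $\Lip_\M$ for the largest of the constants $\Lip(\phi)$.

A point $u\in\M$ is {\em regular} if a parametrization around $u$ is $C^1$ near $\phi^{-1}(u)$. By the standing Assumption 3.5 of \cite{PS}, this then holds for every parametrization of the atlas around $u$. For each regular $u$ one of them, $\phi_u:O_u\to\M$, is fixed, and we set $v_u=\phi_u^{-1}(u)$.

Let $A\subset\R^m$ be open, $X\subset A$, and $\cc:\M\times A\to\R^j$ with $j\le d$. Derivatives of $\cc$ at regular points are taken in the charts. We put
\[
\varphi_u(v,y)=\cc(\phi_u(v),y),\qquad (v,y)\in O_u\times A .
\]

\begin{Def}
The {\em singular set} $\D=\D(\M,X,\cc)$ is the complement in $\M$ of the set of regular points $u$ such that
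\begin{enumerate}
\item $\cc$ is differentiable at $(u,x)$ for every $x\in A$;
\item $\partial_v\varphi_u(v_u,x)$ has rank $j$ for every $x\in X$ with $\cc(u,x)\le0$.
\end{enumerate}
\end{Def}

For $\pi=(i_1,\dots,i_j)$ with $1\le i_1<\dots<i_j\le d$, let $T_\pi:\R^j\to\R^d$ be the linear isometric embedding that sends the $l$-th basis vector to the $i_l$-th. For $x\in X$ and $u\in U(x)\setminus\D$, let
\[
B_\pi(u,x)=\partial_v\varphi_u(v_u,x)\,T_\pi,\qquad
\Pi(u,x)=\{\pi:\ B_\pi(u,x)\text{ is invertible}\}.
\]
The set $\Pi(u,x)$ is nonempty by the rank condition. In \cite{PS} the matrix $B_\pi(u,x)$ is written $d_u\cc(\cdot,x)\circ T^u_\pi$. Finally, $\|\cdot\|$ is the operator norm and $\one=(1,\dots,1)\in\R^j$.

\section{The Regularity of the Control Sets and of the Value Function}\label{reg}

The three theorems of this section carry the same numbers as in \cite{PS}.

\begin{teo}\label{main}
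Let $\M$, $A$, $X$, $\cc$ be as in Section \ref{notation}, and let $X$ have the property $(CON)$. Assume:
\begin{description}
\item[$i)$] $U(x)\ne\emptyset$ for every $x\in X$;
\item[$ii)$] $\D$ is closed, and either
\begin{description}
\item[(A)] $U(x)\cap\D=\emptyset$ for every $x\in X$, or
\item[(B)] $U(x)\setminus\D$ is dense in $U(x)$ for every $x\in X$;
\end{description}
\item[$iii)$] $\cc$ is continuous on $\M\times A$ and $C^1$ on $(\M\setminus\D)\times A$;
\item[$iv)$] the following constant is finite:
\begin{equation}\label{tau}
\tau=\sup_{x\in X}\ \sup_{u\in U(x)\setminus\D}\ \max_{\pi\in\Pi(u,x)}
\big\|B_\pi(u,x)^{-1}\partial_x\cc(u,x)\big\| .
\end{equation}
\end{description}
In case {\bf (A)},
\begin{equation}\label{est}
d_H(U(x),U(x'))\le a(X)\,\tau\Lip_\M|x-x'|\qquad\text{for all }x,x'\in X.
\end{equation}
In case {\bf (B)}, $U$ is $d_H$-continuous on $X$, and hence uniformly continuous on every compact subset of $X$.
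\end{teo}

Uniform bounds on the derivatives restore the Lipschitz estimate in case {\bf (B)}.

\begin{teo}\label{second}
In the setting of Theorem \ref{main}, assume $i)$, $ii)$-{\bf (B)} and $iii)$. Suppose that there are $\lambda,\mu,r,L,\rho>0$ such that, for all $x\in X$, $u\in U(x)\setminus\D$ and $y\in A$ with $|y-x|\le r$:
\begin{description}
\item[$iv')$] $\|\partial_x\cc(u,y)\|\le\mu$, and $\|B_\pi(u,x)^{-1}\|\le\lambda$ for $\pi\in\Pi(u,x)$;
\item[$v)$] the ball $\{|v-v_u|<\rho\}$ lies in $O_u$, and on this ball $\varphi_u(\cdot,y)$ is differentiable, with
\begin{equation}\label{C11}
\|\partial_v\varphi_u(v,y)-\partial_v\varphi_u(v_u,x)\|\le L\big(|v-v_u|+|y-x|\big).
\end{equation}
\end{description}
Then (\ref{est}) holds with $\tau=\lambda\mu$.
\end{teo}

\begin{oss}\label{reading}
The statement of \cite[Theorem 4.2]{PS} asks for (\ref{C11}) in ``a suitable neighborhood'' of $v_u$. Its proof chooses the $\phi_u$ so that $O_u$ contains a ball of fixed radius about $v_u$, and then applies (\ref{C11}) on a ball whose radius does not depend on $u$. Hypothesis $v)$ makes these two points explicit. If the neighborhood may shrink with $u$, the conclusion is false: see Example \ref{counter}. Theorem \ref{main} is not affected.
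\end{oss}

\begin{teo}\label{value}
In the problem of Section \ref{model}, let $g$ be Lipschitz. Suppose that for each $k<N$:
\begin{description}
\item[1)] $(\M_k,\cc^k,X_k)$ satisfies the hypotheses of Theorem \ref{main} in case {\bf (A)}, or those of Theorem \ref{second}, with constant $\tau_k$;
\item[2)] almost surely, $f_k(\cdot,\cdot,\xi_k)$ is Lipschitz on $X_k\times\M_k$ with constant $V_k(\xi_k)$, where $\E[V_k(\xi_k)]<\infty$.
\end{description}
Then every $J_k$ is Lipschitz, and for $k<N$
\[
\Lip(J_k)\le\Lip(J_{k+1})\,\E[V_k(\xi_k)]\,\big(1+a(X_k)\tau_k\Lip_{\M_k}\big).
\]
\end{teo}

We begin by deducing the last theorem from the other two, by the standard argument also used in \cite{PS}.

\begin{proof}[Proof of Theorem \ref{value}]
We argue by backward induction from $J_N=g$. If $J_{k+1}$ is Lipschitz, the expectation $\Psi(x,u)$ in (\ref{DP}) is Lipschitz with constant $C=\Lip(J_{k+1})\E[V_k(\xi_k)]$. Put $K=a(X_k)\tau_k\Lip_{\M_k}$. Given $x,x'\in X_k$ and $u\in U_k(x)$, (\ref{est}) provides $u'\in U_k(x')$ with $|u-u'|\le K|x-x'|$. Hence
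\[
\Psi(x,u)\le\Psi(x',u')+C(1+K)|x-x'|\le J_k(x')+C(1+K)|x-x'| .
\]
Take the supremum over $u$, and exchange $x$ and $x'$.
\end{proof}

For Theorem \ref{main} it remains to see that a single nonsingular control is movable.

\begin{lem}\label{step}
Let $x\in X$, $u\in U(x)\setminus\D$ and $\pi\in\Pi(u,x)$. Then $u$ is $\kappa$-movable at $x$, with
\[
\kappa=\Lip_\M\big\|B_\pi(u,x)^{-1}\partial_x\cc(u,x)\big\|.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
In case {\bf (A)}, Lemma \ref{step} shows that every admissible control is $\tau\Lip_\M$-movable. Proposition \ref{global}(a), applied to the arc given by $(CON)$, yields (\ref{est}). In case {\bf (B)}, the lemma applies to a dense subset of each $U(x)$, and Proposition \ref{global}(b) yields continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{step}]
Write $B=B_\pi(u,x)$ and $G=\partial_x\cc(u,x)$, and fix $\eps>0$. For $y=x+h\in X$ put
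\[
w=-B^{-1}\big(Gh+\eps|h|\one\big).
\]
Since $w=O(|h|)$ and $\varphi_u$ is differentiable at $(v_u,x)$, as $h\to0$ we have
\begin{align*}
\varphi_u(v_u+T_\pi w,\,y)&=\cc(u,x)+Bw+Gh+o(|h|)\\
&=\cc(u,x)-\eps|h|\one+o(|h|).
\end{align*}
For small $h$ every component of the right-hand side is $\le0$. Therefore $\phi_u(v_u+T_\pi w)\in U(y)$, and
\[
\dist(u,U(y))\le\Lip_\M|w|\le\Lip_\M\big(\|B^{-1}G\|+\eps|B^{-1}\one|\big)|h| .
\]
As $\eps$ is arbitrary, this is (\ref{mov}).
\end{proof}

\begin{oss}
The proof of Theorem \ref{main} is now complete. It used neither the closedness of $\D$ nor the continuity of any derivative, and it allows the maximum over $\pi$ in (\ref{tau}) to be replaced by the minimum. Case {\bf (B)} used neither $iv)$ nor $(CON)$. In \cite{PS} its conclusion is stated only for compact subsets that have the property $(CON)$.
\end{oss}

Under the hypotheses of Theorem \ref{second}, the error in the same computation is uniform in $u$. The estimate therefore passes to the singular controls.

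\begin{proof}[Proof of Theorem \ref{second}]
Fix $x\in X$ and $\eps>0$, and let $b=\lambda(\mu+\eps\sqrt j)$. Choose $\delta\in(0,r]$ so that the ball of radius $\delta$ about $x$ lies in $A$, $b\delta\le\rho$, and $Lb(b+1)\delta\le\eps$.

Let $y=x+h\in X$ with $|h|<\delta$. Take $u\in U(x)\setminus\D$ and $\pi\in\Pi(u,x)$, write $B=B_\pi(u,x)$, and put
\[
w=-B^{-1}\big(\cc(u,y)-\cc(u,x)+\eps|h|\one\big).
\]
By $iv')$ and the mean value inequality, $|w|\le b|h|<\rho$. By $v)$ and the mean value inequality,
\[
\varphi_u(v_u+T_\pi w,\,y)=\cc(u,y)+Bw+R=\cc(u,x)-\eps|h|\one+R,
\]
where $|R|\le L(|w|+|h|)|w|\le\eps|h|$. So $\phi_u(v_u+T_\pi w)\in U(y)$, and
\[
\dist(u,U(y))\le b\Lip_\M|y-x| .
\]
The left-hand side is continuous in $u$, and $\delta$ does not depend on $u$. By {\bf (B)}, the inequality holds for all $u\in U(x)$. Since $\eps$ is arbitrary, every admissible control is $\lambda\mu\Lip_\M$-movable, and Proposition \ref{global}(a) applies.
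\end{proof}

\section{A Counterexample and an Application}\label{example}

Nothing in this section is needed for the proofs above. We first justify Remark \ref{reading}.

\begin{ex}\label{counter}
Let $\M\subset\R^4$ be the torus of points $u=(\cos\alpha,\sin\alpha,\cos\beta,\sin\beta)$. Its atlas consists of the restrictions of $(\alpha,\beta)=(v_1,v_1+v_2)$ to finitely many small discs. Let $j=1$, $A=\R$, $X=[0,1]$, and
\[
\cc(u,x)=\sin^3\alpha+5|\sin\beta|-x .
\]
The point $\alpha=\beta=0$ is always admissible, so $i)$ holds.

At an admissible point $5|\sin\beta|\le2$, hence $5|\cos\beta|>4$, while $|3\sin^2\alpha\cos\alpha|\le3$. If moreover $\sin\beta\ne0$, the derivatives of $\varphi_u$ in $v_1$ and in $v_2$ both have modulus at least $1$. Thus $\D=\{\sin\beta=0\}$ is closed, $iii)$ holds, and $iv')$ holds with $\lambda=\mu=1$.

At a point of $U(x)\cap\D$, an arbitrarily small change of $\alpha$ makes the constraint strict, because $x>-1$. A small change of $\beta$ then gives a point of $U(x)\setminus\D$. This proves {\bf (B)}.

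Near a point outside $\D$, the constraint in any chart is one of the two functions $\sin^3v_1\pm5\sin(v_1+v_2)-y$. Their second derivatives are bounded. So (\ref{C11}) holds with a single constant $L$, on a neighborhood of $v_u$ that depends on $u$.

However, $\sin\alpha\le0$ on $U(0)$, whereas $U(x)$ contains a point with $\sin\alpha=x^{1/3}$. Hence
\[
d_H(U(x),U(0))\ge x^{1/3},
\]
and $U$ is not Lipschitz. With $N=1$, $f_0=\sin\alpha$ and $g(z)=z$, the value function $J_0(x)=x^{1/3}$ is not Lipschitz either.
\end{ex}

In this example $\D$ is a pair of circles. If $\D$ has zero length, hypothesis $v)$ can be dropped altogether.

\begin{prop}\label{thin}
Assume the hypotheses of Theorem \ref{main} in case {\bf (B)}. If $\D$ has one-dimensional Hausdorff measure zero, in particular if it is finite, then (\ref{est}) holds.
\end{prop}

\begin{proof}
Let $\gamma:[0,\ell]\to X$ be $1$-Lipschitz, $p\in U(\gamma(0))$ and $\theta>\tau\Lip_\M$. The function $F(t)=\dist(p,U(\gamma(t)))$ vanishes at $0$ and is continuous by Theorem \ref{main}. It suffices to prove $F(\ell)\le\theta\ell$. The set $Z=\{|u-p|:u\in\D\}$ is compact and Lebesgue null, being a Lipschitz image of $\D$.

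Consider an interval $[z_1,z_2]\subset(0,F(\ell))\setminus Z$ with $z_1<z_2$. Let $t_2$ be the first time at which $F=z_2$, and $t_1$ the last earlier time at which $F=z_1$. Then $F([t_1,t_2])=[z_1,z_2]$. Take the largest $t\in[t_1,t_2]$ with $F(t)\le z_1+\theta(t-t_1)$. A point of $U(\gamma(t))$ nearest to $p$ lies outside $\D$, because $F(t)\notin Z$. If $t<t_2$, Lemma \ref{step} gives $F(s)\le F(t)+\theta(s-t)$ for $s>t$ close to $t$, against the choice of $t$. Hence
\[
z_2-z_1\le\theta(t_2-t_1).
\]
Disjoint intervals $[z_1,z_2]$ give disjoint intervals $[t_1,t_2]$. So any finite disjoint family of compact intervals in the open set $(0,F(\ell))\setminus Z$ has total length at most $\theta\ell$. The measure of this open set, which is $F(\ell)$, is therefore at most $\theta\ell$.
\end{proof}

This covers the control sets of the asset-allocation model in \cite[Section 5]{PS}. At each time step the state ranges over a compact convex set $X\subset(0,\infty)^2$, and the constraint is
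\[
\cc(u,x)=x_1(1-u_1)+x_2u_2(1-\lambda^s)-q\big[x_2(1-u_2)+x_1u_1(1-\lambda^b)\big],
\]
with $q>0$ and $0<\lambda^s,\lambda^b<1$. The control ranges over $[0,\sigma]^2$, where $\sigma=1/(1+q(1-\lambda^b))$. Following \cite{PS}, write this square as the union of the boundaries $\M_\delta$ of the rectangles $[\delta,\sigma]\times[0,\sigma]$, for $0\le\delta<\sigma$. We parametrize them by arc length, so that $\Lip_{\M_\delta}\le1$. We have
\[
\partial_{u_1}\cc=-x_1/\sigma,\qquad
\partial_{u_2}\cc=x_2(1-\lambda^s+q),\qquad
\cc((\sigma,0),x)=-qx_2<0 .
\]
The two derivatives are bounded away from zero and $\partial_x\cc$ is bounded. So $\D$ consists of the four vertices of $\M_\delta$, and $\tau$ is bounded independently of $\delta$. The constraint is strict at $(\sigma,0)$, and it decreases along some edge leaving each of the other vertices. This gives $i)$ and {\bf (B)}.

Hypothesis $v)$ fails here, because the derivative along $\M_\delta$ jumps at $(\sigma,0)$. Proposition \ref{thin} nevertheless shows that the maps $x\mapsto U(x)\cap\M_\delta$ are Lipschitz with a common constant. Their union $U$ is then Lipschitz with the same constant.

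\end{document}
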